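# Augmented Lagrangian methods with several penalty parameters under inconsistent convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Augmented Lagrangian algorithm of Andreani, Birgin, Martínez and Schuverdt multiplies by $\gamma$ the penalty parameter of each constraint whose violation exceeds $\tau$ times the previous maximum violation. Its behavior is studied for possibly inconsistent affine constraints on a compact box. It is proved that, at some limit point, the maximum violation is at most $\sqrt\gamma/\tau$ times the least possible one, whatever the number of constraints. This extends to convex inequalities whose slack variables have sufficiently large upper bounds. The constant is optimal for all $\gamma>1$ and $\tau\in(0,1)$. In particular, the algorithm terminates whenever its stopping tolerance is at least $\sqrt\gamma/\tau$ times the least violation. For rational $\gamma$ and $\tau$, termination becomes undecidable if this factor is replaced by any smaller one. Convergence of the iterates is also undecidable.

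**Key words.** Augmented Lagrangian methods – infeasible problems – Chebyshev approximation – undecidability.

## 1. Introduction

Let $\Omega=\{x\in\mathbb R^n\mid \ell\le x\le u\}$ be a compact box, let $F:\Omega\to\mathbb R^n$ be continuous, and let $h:\mathbb R^n\to\mathbb R^m$ be continuously differentiable. We consider the KKT system

$$\mathcal P_\Omega[x-F(x)-\nabla h(x)\lambda]=x,\qquad h(x)=0, \tag{1}$$

where $\mathcal P_\Omega$ is the Euclidean projection. For $F=\nabla f$, this system is associated with minimizing $f$ subject to $h(x)=0$, $x\in\Omega$. We allow the constraints to be inconsistent and define

$$\delta=\min_{x\in\Omega}\|h(x)\|_\infty .$$

The minimizers will be called *Chebyshev points*.

Andreani, Birgin, Martínez and Schuverdt [2] proposed two algorithms for (1). Algorithm A1 has one penalty parameter, and its limit points are stationary for $\|h\|_2^2$ on $\Omega$. Algorithm A2 has one parameter per constraint. For A2 they proved that some limit point is feasible or stationary for a weighted sum of squared violations, with weights that are essentially unknown. Although A2 performed better in their experiments, this result gives no bound on how infeasible that point is. We ask *which measure of infeasibility, if any, is controlled by Algorithm A2*.

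With a single penalty parameter, the answer is the Euclidean norm. Increasingly precise versions of this fact were obtained in [5, 7, 9, 4]. Recent work [3, 13] deals with priorities among the constraints, which are prescribed by the user. In A2, by contrast, the relative weights are generated by the iteration and need not converge.

We show that A2 controls the maximum norm. Let $\gamma$ be the factor by which penalty parameters are increased and let $\tau$ be the required reduction of infeasibility. Under a convexity assumption that covers all affine constraints, we prove that

$$\liminf_{k\to\infty}\|h(x_k)\|_\infty\le\frac{\sqrt\gamma}{\tau}\,\delta, \tag{2}$$

and that no smaller constant is valid. For the parameters that performed best in [2], the constant is $2\sqrt{10}\approx6.32$. For A1, the same ratio can be $(1+\sqrt m)/2$.

The maximum norm is also the norm of the stopping test in [2]. We prove that A2 passes this test whenever the tolerance $\varepsilon>0$ satisfies $\varepsilon\ge\sqrt\gamma\,\delta/\tau$. On the other hand, for rational $\gamma,\tau$ and any fixed $c<\sqrt\gamma/\tau$, no algorithm can decide whether A2 passes the test on affine problems with $\varepsilon>c\delta$. The subproblems in this result are convex quadratic programs.

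The use of reweighted least squares for Chebyshev approximation goes back to Lawson [11]. The closest antecedent of (2) is the method of Ene and Vladu [10], which builds on [8]. That method receives a target value, solves exact least-squares problems on an affine subspace, and chooses each multiplicative factor according to the residual. Algorithm A2 has no target and uses a fixed factor. Its subproblems are inexact and involve $F$, multipliers and bounds. We borrow from [8, 10] the idea of comparing the growth of the least-squares value with the growth of the weights. Simulating a machine is a standard way to prove undecidability for a dynamical system; see [6] for saturated linear systems and [1] for replicator dynamics.

Section 2 recalls the algorithms. The bound (2) is proved in Section 3 and its optimality in Section 4. Section 5 contains the undecidability results, and Section 6 gives conclusions.

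**Notation.** We write $[v]_i$ or $v_i$ for a component of $v$, and $|v|$ for the vector of absolute values. The canonical vectors are $e_i$, and $\mathbf 1$ is the vector of ones.

## 2. Model algorithms

For $x\in\Omega$, $\lambda\in\mathbb R^m$ and $\rho\in\mathbb R^m_{++}$, let

$$G(x,\lambda,\rho)=F(x)+\sum_{i=1}^m\bigl(\lambda_i+\rho_ih_i(x)\bigr)\nabla h_i(x).$$

**Algorithm A** [2]. The data are $x_0\in\Omega$, $\tau\in(0,1)$, $\gamma>1$, $\rho_1\in\mathbb R^m_{++}$, finite safeguards $\bar\lambda_{\min}\le0\le\bar\lambda_{\max}$, and positive tolerances $\varepsilon_k\to0$. For $k=1,2,\dots$:

**Step 1.** *Multipliers.* Choose $\bar\lambda_k\in[\bar\lambda_{\min},\bar\lambda_{\max}]^m$.

**Step 2.** *Subproblem.* Find $x_k\in\Omega$ with

$$\|\mathcal P_\Omega[x_k-G(x_k,\bar\lambda_k,\rho_k)]-x_k\|_\infty\le\varepsilon_k. \tag{3}$$

**Step 3.** *Penalty parameters.* Let $\Gamma_k=\{i\mid |h_i(x_k)|>\tau\|h(x_{k-1})\|_\infty\}$.

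- In Algorithm A1, all components of $\rho_1$ are equal, and all components of $\rho_k$ are multiplied by $\gamma$ if $\Gamma_k\ne\emptyset$.
- In Algorithm A2, the components of $\rho_k$ with index in $\Gamma_k$ are multiplied by $\gamma$.

The resulting vector is $\rho_{k+1}$.

A *run* is any infinite sequence that obeys these rules. Thus our results hold for every safeguarded choice of multipliers, including the usual first-order estimates. Following [2, Section 6], a run *terminates with tolerance* $\varepsilon>0$ if, for some $k\ge1$, both $\|h(x_k)\|_\infty$ and the left-hand side of (3) are at most $\varepsilon$.

Given a run, we write

$$r_k=\|h(x_k)\|_\infty,\qquad W_k=\sum_i[\rho_k]_i,\qquad \langle a,b\rangle_k=\sum_i[\rho_k]_ia_ib_i,\qquad \|a\|_k^2=\langle a,a\rangle_k .$$

*Remark 1.* If $h$ is affine, Theorem 1 of [2] implies that the residuals of A1 converge to the least-squares residual. Take $m\ge2$, $\Omega=[0,1]$, $h_i(x)=1-x$ for $i<m$, and $h_m(x)=1+(\sqrt m-1)x$. Then $\delta=1$, while A1 converges to $x=1/2$, where $\|h\|_\infty=(1+\sqrt m)/2$.

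## 3. Convergence to approximate Chebyshev points

The following assumption is in force in this section.

**Assumption C.** *For all $x,y\in\Omega$ there exists $y'\in\Omega$ such that*

$$h_i(x)\bigl[h_i(x)+\nabla h_i(x)^T(y'-x)\bigr]\le|h_i(x)|\,|h_i(y)|,\qquad i=1,\dots,m.$$

Affine constraints satisfy it with $y'=y$. It remains true if we add convex inequalities in the form $g_i(x)+s_i=0$, where $s_i\in[0,S_i]$ appears in no other constraint, provided that every linearization of $g_i$ is at least $-S_i$ on the box. In that case $y'$ is obtained from $y$ by setting $s_i=S_i$ for those inequalities whose residual at the point of linearization is negative.

**Lemma 1.** *If $x\in\Omega$, $g\in\mathbb R^n$ and $\|\mathcal P_\Omega(x-g)-x\|_\infty\le\epsilon$, then*

$$g^T(y-x)\ge-\epsilon\,(\|g\|_1+\|u-\ell\|_1)\qquad\text{for all }y\in\Omega .$$

*Proof.* Let $v=\mathcal P_\Omega(x-g)$. The projection inequality gives $g^T(y-v)\ge(x-v)^T(y-v)\ge-\epsilon\|u-\ell\|_1$. Moreover, $g^T(v-x)\ge-\epsilon\|g\|_1$. □

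Fix a run of A2. Let $y_k$ be a global minimizer of $\|h(\cdot)\|_k^2$ on $\Omega$, and define

$$\Phi_k=\|h(y_k)\|_k^2,\qquad z_k=|h(y_k)|,\qquad a_k=|h(x_k)|,\qquad d_k=\rho_{k+1}-\rho_k .$$

**Lemma 2.** *For all $y\in\Omega$,*

$$\Phi_k\le\langle z_k,|h(y)|\rangle_k\qquad\text{and}\qquad\bigl\||h(y)|-z_k\bigr\|_k^2\le\|h(y)\|_k^2-\Phi_k. \tag{4}$$

*If $W_k\to\infty$, then, uniformly in $y\in\Omega$,*

$$\|a_k\|_k^2\le\langle a_k,|h(y)|\rangle_k+o(W_k)\qquad\text{and}\qquad\|a_k-z_k\|_k^2=o(W_k). \tag{5}$$

*Proof.* Suppose that $x\in\Omega$ and $\omega\ge0$ satisfy

$$\sum_i[\rho_k]_ih_i(x)\nabla h_i(x)^T(y'-x)\ge-\omega\qquad\text{for all }y'\in\Omega. \tag{6}$$

By Assumption C, $\|h(x)\|_k^2\le\langle|h(x)|,|h(y)|\rangle_k+\omega$ for all $y\in\Omega$. Expanding the square, we get

$$\bigl\||h(y)|-|h(x)|\bigr\|_k^2\le\|h(y)\|_k^2-\|h(x)\|_k^2+2\omega. \tag{7}$$

The point $y_k$ satisfies (6) with $\omega=0$, which proves (4).

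Since $F$, $h$, $\nabla h$ and the multipliers are bounded, (3) and Lemma 1 show that $x_k$ satisfies (6) with $\omega=O(1+\varepsilon_kW_k)=o(W_k)$. This gives the first part of (5). The second follows from (7) with $y=y_k$. □

For exact least squares on an affine subspace, the next lemma is a case of Lemma 4.3 of [10].

**Lemma 3.** *For all $k$, $\ \sum_i[d_k]_i[z_k]_i^2\le\gamma(\Phi_{k+1}-\Phi_k)$.*

*Proof.* For each $i$, completing the square gives

$$[\rho_{k+1}]_i[z_{k+1}]_i^2\ge2[\rho_k]_i[z_k]_i[z_{k+1}]_i-\frac{[\rho_k]_i^2}{[\rho_{k+1}]_i}[z_k]_i^2 .$$

By (4), $\langle z_k,z_{k+1}\rangle_k\ge\Phi_k$. Summing over $i$, we obtain

$$\Phi_{k+1}\ge\Phi_k+\Bigl(1-\frac1\gamma\Bigr)\sum_{i\in\Gamma_k}[\rho_k]_i[z_k]_i^2,$$

which is the assertion. □

**Theorem 1.** *Under Assumption C, consider a run of Algorithm A2 and let $r=\liminf_k\|h(x_k)\|_\infty$. Then*

$$r=0\qquad\text{or}\qquad r<\frac{\sqrt\gamma}{\tau}\,\delta .$$

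*If $\{h(x_k)\}$ converges, then $r\le\delta/\tau$.*

*Proof.* Assume that $r>0$. Then $\Gamma_k\neq\emptyset$ infinitely often, so $W_k\to\infty$. For a sequence $v=\{v_k\}$ in $\mathbb R^m$, define the seminorm

$$S_K(v)=\Bigl(\sum_{k<K}\sum_i[d_k]_i[v_k]_i^2\Bigr)^{1/2}.$$

If $[d_k]_i>0$, then $[a_k]_i>\tau r_{k-1}$. This fact and Lemma 3 give

$$S_K(a)^2\ge\tau^2\sum_{k<K}(W_{k+1}-W_k)r_{k-1}^2\ge(\tau^2r^2-o(1))W_K,\qquad S_K(z)^2\le\gamma\Phi_K. \tag{8}$$

We claim that $S_K(a-z)^2=o(W_K)$. Let $M=\max_\Omega\|h\|_\infty$ and $E_K=\max_{k<K}\|a_k-z_k\|_k^2$. By (5) and the monotonicity of $W_k$, we have $E_K=o(W_K)$.

Fix $\eta>0$. For each $i$, the increments $[d_k]_i$ with $[\rho_k]_i\le\eta W_K$ add up to at most $\gamma\eta W_K$. In every remaining term of $S_K(a-z)^2$ we have $([a_k]_i-[z_k]_i)^2\le E_K/(\eta W_K)$. Hence

$$S_K(a-z)^2\le m\gamma M^2\eta W_K+E_K/\eta .$$

Since $\eta$ is arbitrary, the claim follows. By (8) and the triangle inequality,

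$$\liminf_{k\to\infty}\frac{\Phi_k}{W_k}\ge\frac{\tau^2r^2}{\gamma}. \tag{9}$$

Let $x_*$ be a Chebyshev point, and suppose that $\tau r\ge\sqrt\gamma\,\delta$. In particular, $\tau r>\delta$. By (4) and (9),

$$\bigl\||h(x_*)|-z_k\bigr\|_k^2\le\delta^2W_k-\Phi_k\le o(W_k).$$

Then (5) yields

$$\bigl\||h(x_*)|-a_k\bigr\|_k^2=o(W_k). \tag{10}$$

There are infinitely many $k$ with $\|\rho_{k+1}\|_\infty>\|\rho_k\|_\infty$. For each of them, some $i\in\Gamma_k$ satisfies $[\rho_k]_i>W_k/(\gamma m)$. For these pairs $(k,i)$, (10) gives

$$\tau r_{k-1}<[a_k]_i\le\delta+o(1).$$

This contradicts $\tau r>\delta$ and proves the first assertion.

Finally, suppose that $a_k\to a_*$, and let $w$ be a limit point of $\rho_k/W_k$. If $[a_*]_i<\tau r$, the $i$-th penalty parameter is increased only finitely often, so $w_i=0$. Using (5) with $y=x_*$, we obtain

$$\tau r\sum_iw_i[a_*]_i\le\sum_iw_i[a_*]_i^2\le\delta\sum_iw_i[a_*]_i .$$

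Since $\sum_iw_i[a_*]_i\ge\tau r>0$, we conclude that $\tau r\le\delta$. □

**Corollary 1.** *Under Assumption C, every run of Algorithm A2 terminates with every tolerance $\varepsilon>0$ such that $\varepsilon\ge\sqrt\gamma\,\delta/\tau$.*

*Proof.* By Theorem 1, $r_k<\varepsilon$ infinitely often. Moreover, $\varepsilon_k\to0$. □

## 4. Optimality of the constant

We construct a problem in which a peak of violation travels around a ring of constraints, advancing one position per iteration. In this section, indices in $\{0,\dots,p-1\}$ are read modulo $p$.

**Lemma 4.** *Let $0<c_0<\sqrt\gamma$. There exist an integer $p\ge3$, a box $Y=[0,U]^p$, an affine bijection $\phi:\mathbb R^p\to\mathbb R^p$ and $w\in\mathbb R^p_{++}$, all with rational data, that have the following properties. For $0\le j<p$, let $w^j$ be obtained from $w$ by multiplying the components $0,\dots,j-1$ by $\gamma$. Let $y^j$ be the minimizer on $Y$ of $f_j=\frac12\sum_iw_i^j\phi_i^2$. Then:*

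*(a) $\|\phi(0)\|_\infty<1/c_0$;*

*(b) $|\phi_i(y^j)|<1<|\phi_j(y^j)|<1/\tau$ whenever $i\ne j$;*

*(c) $y^0,\dots,y^{p-1}$ are linearly independent.*

*Proof.* For fixed $Y$, the points $y^j$ depend continuously on $(\phi,w)$, and (a)–(c) are open conditions. So it suffices to construct $\phi$ and $w$ with real data.

Choose an integer $L\ge2$ such that $\sigma=\gamma^{-1/(2L)}$ satisfies $\sigma\sqrt\gamma>c_0$. For $p>2L$, let

$$q=\sigma\gamma^{1/p}<1,\qquad \tilde\phi_i(y)=1+y_i-qy_{i+1},\qquad w_i=\gamma^{i/p}\quad(0\le i<p).$$

Since $q<1$, the map $\tilde\phi$ is a bijection. We will take $\phi$ to be a positive multiple of $\tilde\phi$, which does not affect the minimizers. Define

$$z_i=\begin{cases}t\sigma^{i+L},&-L\le i<0,\\ t\sigma^{i-L},&0\le i<L,\\ 1,&\text{otherwise,}\end{cases}$$

where $t$ is determined by $\sum_{i=-L}^{L-1}q^i(1-z_i)=0$. As $p\to\infty$ we have $q\to\sigma$, and summing the geometric series shows that $t\to(1+\sigma)/2$. We take $p$ so large that $\sigma<t<1$.

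Let

$$\bar y_i=q^{-i}\sum_{l=-L}^{i-1}q^l(1-z_l)\quad\text{for }|i|\le L,\qquad \bar y_i=0\quad\text{otherwise.}$$

The terms $q^l(1-z_l)$ are positive for $-L\le l<0$ and negative for $0\le l<L$, and their sum is zero. Hence $\bar y_{\pm L}=0$ and $\bar y_i>0$ for $|i|<L$. By substitution, $\tilde\phi(\bar y)=z$. Let $U$ be an integer larger than $\|\bar y\|_\infty$.

The derivative of $\frac12\sum_lw_l\tilde\phi_l^2$ with respect to $y_i$ at $\bar y$ is $w_iz_i-qw_{i-1}z_{i-1}$. For $i=0$, it equals $z_0-\sigma\gamma z_{-1}=0$. For $i\ne0$, it equals $w_i(z_i-\sigma z_{i-1})$, and

$$z_i-\sigma z_{i-1}=\begin{cases}0,&0<|i|<L,\\ 1-t>0,&i=L,\\ t-\sigma>0,&i=-L,\\ 1-\sigma>0,&\text{otherwise.}\end{cases}$$

So $\bar y$ satisfies the KKT conditions, and $y^0=\bar y$. Since $w^j_i=\gamma^{j/p}w_{i-j}$, cyclic symmetry gives $y^j_i=\bar y_{i-j}$ and $\tilde\phi_i(y^j)=z_{i-j}$.

The number $z_0=t\sqrt\gamma$ exceeds $c_0$ and all the other $z_i$, which are positive. Choose $\theta$ with

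$$\max\{c_0,\ \tau z_0,\ \max_{i\ne0}z_i\}<\theta<z_0 .$$

Then $\phi=\tilde\phi/\theta$ satisfies (a) and (b).

It remains to obtain (c) for large $p$. The vectors $y^j$ form a circulant matrix, so it suffices that $\sum_{|i|\le L}\bar y_i\zeta^i$ have no zeros with $|\zeta|=1$. We use the classical decomposition of a convex sequence into Fejér kernels. Passing to the limit in $\bar y_i-q\bar y_{i+1}=z_i-1$, with $\bar y_L=0$, we find that

$$\lim_{p\to\infty}\bar y_i=\chi(L-|i|),\qquad\text{where}\quad\chi(l)=\frac{\sigma^l+\sigma^{-l}-2}{2(1-\sigma)} .$$

The function $\chi$ is strictly convex and $\chi(0)=0<\chi(1)$. Therefore $\chi(L-|i|)=\sum_{l=1}^L\alpha_l\max\{l-|i|,0\}$ with all $\alpha_l>0$. For $|\zeta|=1$,

$$\sum_{|i|\le L}\chi(L-|i|)\zeta^i=\sum_{l=1}^L\alpha_l\,|1+\zeta+\dots+\zeta^{l-1}|^2\ge\alpha_1>0 .$$

Since $L$ is fixed, the convergence is uniform on the unit circle, and (c) holds for large $p$. □

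The points $y^j$ are only slightly displaced by multipliers, inexactness and lightly penalized additional constraints.

**Lemma 5.** *Let $F=0$, and let $\Omega$ be $Y$ or the product of $Y$ with another box. Let $h$ be affine and include the constraints $\phi_i(y)$, where $y$ is the part of $x$ in $Y$. Let $\eta\in(0,1)$ and $\Lambda'\ge\eta^{-10}$. Suppose that, at iteration $k$, the penalty parameters of $\phi$ are $\Lambda'w^j$, the others are at most $\gamma^2\eta^{10}\Lambda'$, and $\varepsilon_k\le\eta^{10}$. Then the $y$-part of $x_k$ is $y^j+O(\eta^5)$. The constant depends only on the data of Lemma 4, $\gamma$, $m$, the safeguards, and bounds for $h$ and $\nabla h$ on $\Omega$.*

*Proof.* Let $y$ be the part of $x_k$ in $Y$. The corresponding part of $G(x_k,\bar\lambda_k,\rho_k)$ is $\Lambda'[\nabla f_j(y)+O(\eta^{10})]$. Projection onto a box acts componentwise, so Lemma 1 applies on $Y$ and gives $\nabla f_j(y)^T(y-y^j)\le O(\eta^{10})$. Also, $\nabla f_j(y^j)^T(y-y^j)\ge0$. Subtracting and using the strong convexity of $f_j$, we get $\|y-y^j\|_2^2=O(\eta^{10})$. □

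By Lemma 4(c), there are linear forms $\pi_0,\dots,\pi_{p-1}$ such that $\pi_j(y^j)=1$ and $\pi_i(y^j)=0$ for $i\ne j$.

**Theorem 2.** *Fix $\gamma>1$, $\tau\in(0,1)$, the safeguards, and $1\le c<\sqrt\gamma/\tau$. There exist an affine $h$, a box $\Omega$, initial data $x_0,\rho_1$ and $\bar\varepsilon>0$ such that, with $F=0$, every run of Algorithm A2 with $\sup_k\varepsilon_k\le\bar\varepsilon$ satisfies*

$$\inf_k\|h(x_k)\|_\infty>c\,\delta>0 .$$

*Proof.* Apply Lemma 4 with $c_0=\tau c$. On $\Omega=Y$, consider the $2p$ constraints $\phi_i$ and $\pi_i/\tau$. Let $\eta>0$ be small, $\bar\varepsilon=\eta^{10}$, $\Lambda\ge\eta^{-13}$ and $x_0=y^{p-1}$. The initial penalty parameters are $\Lambda w$ for $\phi$ and $\eta^{10}\Lambda$ for the other constraints.

Write $k=Np+j+1$ with $0\le j<p$. We prove by induction that, at iteration $k$:

- (i) the penalty parameters of $\phi$ are $\Lambda\gamma^Nw^j$;
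- (ii) the parameter of $\pi_i/\tau$ is $\eta^{10}\Lambda\gamma^{N+1}$ if $i<j$, and $\eta^{10}\Lambda\gamma^N$ otherwise;
- (iii) $|\tau r_{k-1}-1|\le2\eta^4$.

This is true for $k=1$. If it is true for $k$, Lemma 5 gives $x_k=y^j+O(\eta^5)$, with a constant independent of $k$ and $\Lambda$. At $y^j$, the constraints $\phi_j$ and $\pi_j/\tau$ have modulus greater than $1$, all the others have modulus smaller than $1$, and the maximum is $1/\tau$. So, for small $\eta$, the set $\Gamma_k$ consists of these two constraints, and $r_k=1/\tau+O(\eta^5)$. This proves (i)–(iii) for $k+1$.

By Lemma 4(a), $c\delta\le c\|h(0)\|_\infty=c\|\phi(0)\|_\infty<1/\tau$. Hence $\inf_kr_k>c\delta$ for small $\eta$. Finally, $\delta>0$ by Theorem 1. □

## 5. Undecidability of termination

In this section the exponents of the penalty parameters are used as the memory of a computation.

A *two-counter machine* has a finite set of instructions, including an initial instruction and a different halting instruction $H$. Its two counters start at zero. An instruction $s\ne H$ reads $b\in\{0,1\}^2$, where $b_\nu=1$ if and only if counter $\nu$ is positive. It then adds $\Delta(s)\in\{-1,0,1\}^2$ to the counters and jumps to the instruction $\operatorname{next}(s,b)$. Each decrement is preceded by a test, so that the counters never become negative. By Minsky's theorem [12, Chapter 14], no algorithm decides whether such a machine reaches $H$.

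We first translate a machine into a discrete system. Fix $p\ge3$. The system has a set $V$ of *cells* of two kinds:

- the *switches* $C_0,\dots,C_{p-1}$, $P_s$, $R_s$, and $Q_{s,b}$ with $s\ne H$;
- the *registers* $T_1,T_2$.

Each cell $v$ has an initial value $\xi_v^1\in\{0,1\}$ and two rules, $v^+$ and $v^-$. If these rules have fired $n_v^+$ and $n_v^-$ times before time $k$, the value of the cell is

$$\xi_v^k=1\ \text{ if }\ \xi_v^1+n_v^+-n_v^-\ge1,\qquad \xi_v^k=0\ \text{ otherwise.} \tag{11}$$

Initially the value $1$ is taken by $C_0$, by the cell $P_s$ of the initial instruction, and by all the $R_s$. The other cells have value $0$. The name of a cell will also denote its coordinate in $\xi$.

Each rule has a *guard*, given in the table. The expression $\|T-b\|_1$ stands for the affine function $\sum_\nu(b_\nu+(1-2b_\nu)T_\nu)$. Thus each guard is affine, has integer coefficients, and does not involve its own cell.

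| $v$ | $g_v^+$ | $g_v^-$ |
|---|---|---|
| $C_1$ | $C_0-P_H$ | $1$ |
| $C_j,\ j\ne1$ | $C_{j-1}$ (index modulo $p$) | $1$ |
| $P_s$ | $R_s+C_0+C_2-1$ | $C_1$ |
| $Q_{s,b}$ | $P_s+C_0+3C_1-1-\Vert T-b\Vert_1$ | $C_2$ |
| $R_s$ | $C_2+\sum_{\operatorname{next}(s',b)=s}Q_{s',b}$ | $C_0$ |
| $T_\nu$ | $C_2$ | $\sum_{s:\,\Delta_\nu(s)\le0}(P_s+C_0+C_2-1)+\sum_{s,b:\,\Delta_\nu(s)=-1}(Q_{s,b}-C_2)$ |

At each time, all rules whose guard is at least $1$ fire simultaneously, with one restriction. For a switch, $v^+$ may fire only if the value is $0$, and $v^-$ only if the value is $1$. The times $Np+1,\dots,Np+p$ form *round* $N$.

**Lemma 6.** *If the machine does not halt, then $C=e_j$ at every time $Np+j+1$, $0\le j<p$. If it halts after $N_*$ instructions, this holds up to time $N_*p+1$; afterwards $C=0$ and no rule fires. At all times, every cell satisfies*

$$\xi_v^1+n_v^+\ge N,\qquad n_v^+,\,n_v^-\le N+2, \tag{12}$$

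*where $N$ is the current round, or $N_*$ after halting.*

*Proof.* Suppose that a round starts with $C=e_0$, $P=e_s$, $Q=0$ and $R=\mathbf 1$, and that $n^+_{T_\nu}-n^-_{T_\nu}$ equals counter $\nu$. This is true for round $0$. Let $b$ be the value of $T$ at that time.

If $s\ne H$, put $s'=\operatorname{next}(s,b)$. Substitution in the guards gives the following consecutive states.

| $C$ | $P$ | $Q$ | $R$ | Rule of $T_\nu$ that fires |
|---|---|---|---|---|
| $e_0$ | $e_s$ | $0$ | $\mathbf 1$ | $T_\nu^-$, if $\Delta_\nu(s)\le0$ |
| $e_1$ | $\mathbf 1$ | $e_{s,b}$ | $0$ | $T_\nu^-$, if $\Delta_\nu(s)=-1$ |
| $e_2$ | $0$ | $\mathbf 1$ | $e_{s'}$ | $T_\nu^+$ |
| $e_j,\ 3\le j<p$ | $e_{s'}$ | $0$ | $\mathbf 1$ | none |

The next round starts with $C=e_0$, $P=e_{s'}$, $Q=0$ and $R=\mathbf 1$, and $n^+_{T_\nu}-n^-_{T_\nu}$ has changed by $\Delta_\nu(s)$. So each round executes one instruction.

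If $s=H$, the next state has $C=0$, $P=\mathbf 1$, $Q=0$ and $R=0$. No rule fires in this state.

For a switch, $v^-$ fires exactly once in each complete round, and $\xi_v^1+n_v^+-n_v^-\in\{0,1\}$. For a register, $v^+$ fires exactly once in each complete round, $v^-$ fires at most twice, and $n_v^-\le n_v^+$ at the start of the round. These facts give (12). □

We now associate an affine function of $\xi\in[0,1]^V$ with each rule. Let $\kappa=(1+\gamma)/2$ and

$$\begin{aligned}\psi_v^+(\xi)&=-\alpha_v\gamma^{\xi_v^1}\xi_v+\beta_v\,(2g_v^+(\xi)-1),\\ \psi_v^-(\xi)&=-\alpha_v\kappa(1-\xi_v)+\beta_v\,(2g_v^-(\xi)-1),\end{aligned}$$

where $(\alpha_v,\beta_v)=(\eta,\eta^3)$ for switches and $(\alpha_v,\beta_v)=(\eta^2,2\kappa\eta^2)$ for registers. These functions are $O(\eta)$ on $[0,1]^V$.

At a $0$–$1$ vector, the first term dominates for a switch whenever it is nonzero, while the second term always dominates for a register. Therefore, for small $\eta$,

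$$\psi_v^\pm(\xi^k)\ge\eta^3\ \text{ if } v^\pm \text{ fires at time }k,\qquad \psi_v^\pm(\xi^k)\le-\eta^3\ \text{ otherwise.} \tag{13}$$

Since registers occur only in guards of switches, we also have

$$\partial\psi_{v'}^\pm/\partial\xi_v=O(\eta\,\alpha_v)\qquad\text{for }v'\ne v. \tag{14}$$

**Theorem 3.** *Fix rational $\gamma>1$ and $\tau\in(0,1)$, the safeguards, and $1\le c<\sqrt\gamma/\tau$. From a two-counter machine one can compute an affine $h$, a box $\Omega$, initial data $x_0,\rho_1$, and positive numbers $\bar\varepsilon$ and $\varepsilon>c\delta$, all rational, with the following property. For $F=0$, any run of Algorithm A2 with $\sup_k\varepsilon_k\le\bar\varepsilon$ terminates with tolerance $\varepsilon$ if and only if the machine halts.*

*Consequently, termination is undecidable on affine problems with $\varepsilon>c\delta$, and no computable function of the data bounds the number of iterations of the runs that terminate.*

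*Proof.* Apply Lemma 4 with $c_0=\tau c$, and use the same $p$ in the discrete system. On $\Omega=Y\times[0,1]^V$, consider the constraints

$$\phi_i(y),\qquad \frac{\pi_i(y)}{\tau}+\eta^4C_i,\qquad h_v^\pm(y,\xi)=\sum_{i=0}^{p-1}\pi_i(y)+\psi_v^\pm(\xi).$$

Let $\Lambda\ge\eta^{-13}$. The initial penalty parameters are $\Lambda w$ for $\phi$ and $\eta^{10}\Lambda$ for all the other constraints. Set

$$x_0=(y^{p-1},\xi^1),\qquad \bar\varepsilon=\eta^{10},\qquad \varepsilon=\frac1\tau+\frac{\eta^4}{2}.$$

For small $\eta$, Lemma 4(a) gives $c\delta\le c\|h(0,0)\|_\infty<1/\tau<\varepsilon$. Below, the constants in $O(\cdot)$ may depend on the machine, but not on $k$, $\eta$, $\Lambda$ or the run.

We argue by induction on $k=Np+j+1$. If the machine halts, we consider only $k\le N_*p+2$. The hypothesis consists of (i)–(iii) from the proof of Theorem 2, with (ii) referring to the second group of constraints, and of

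- (iv) the penalty parameter of $h_v^\pm$ is $\eta^{10}\Lambda\gamma^{n_v^\pm}$, where $n_v^\pm$ counts the firings before time $k$.

These statements hold for $k=1$. Assume them for $k$, and write $x_k=(y,\xi)$. By (12) and Lemma 5, $y=y^j+O(\eta^5)$. Hence

$$h_v^\pm(x_k)=1+\psi_v^\pm(\xi)+O(\eta^5)=1+O(\eta). \tag{15}$$

Let $\mu=\eta^{10}\Lambda\gamma^N\ge\eta^{-3}$, and let $G_v$ be the component of $G(x_k,\bar\lambda_k,\rho_k)$ associated with $\xi_v$. By (12) and (14), the penalty terms other than those of $h_v^+$ and $h_v^-$ contribute $O(\mu\eta\alpha_v)$ to $G_v$. The multiplier terms contribute $O(\alpha_v)$. Using (15), we get

$$G_v=\mu\alpha_v\bigl[\kappa\gamma^{n_v^--N}-\gamma^{\xi_v^1+n_v^+-N}+O(\eta)\bigr]. \tag{16}$$

By (11) and (12), the difference of the first two terms in the bracket is at least $\kappa-1>0$ if $\xi_v^k=0$. It is at most $\kappa/\gamma-1<0$ if $\xi_v^k=1$. Since $\mu\alpha_v\ge1/\eta$, for small $\eta$ we have $G_v\ge1$ in the first case and $G_v\le-1$ in the second. Thus the projection of $\xi_v-G_v$ onto $[0,1]$ is $\xi_v^k$, and (3) gives

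$$\|\xi-\xi^k\|_\infty\le\varepsilon_k\le\eta^{10}. \tag{17}$$

By (13), (15), (17) and (iii), the constraint $h_v^\pm$ belongs to $\Gamma_k$ if and only if $v^\pm$ fires at time $k$. As in Theorem 2, in each of the other two groups exactly the constraint with index $j$ belongs to $\Gamma_k$. Moreover,

$$r_k=\frac1\tau+\eta^4\,\xi^k_{C_j}+O(\eta^5). \tag{18}$$

This completes the induction.

By (18) and Lemma 6, if the machine does not halt, then $r_k>\varepsilon$ for all $k\ge1$. If it halts, the inequality $r_k\le\varepsilon$ holds for the first time at iteration $N_*p+2$. The run terminates there, because $\varepsilon_k\le\varepsilon$.

Finally, the objects of Lemma 4 are rational and do not depend on the machine. The same is true of the $y^j$, which solve strictly convex quadratic programs with rational data, and hence of the $\pi_i$. All the constants above can be bounded effectively in terms of these objects, the fixed parameters and the guards. So a sufficiently small rational $\eta$ can be computed from the machine, and we may take $\Lambda=\eta^{-13}$. The last assertions follow from Minsky's theorem. □

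**Theorem 4.** *Fix rational $\gamma>1$ and $\tau\in(0,1)$, and the safeguards. From a two-counter machine one can compute an affine $h$, a box $\Omega$, initial data $x_0,\rho_1$ and $\bar\varepsilon>0$, all rational, with the following property. For $F=0$ and any run of Algorithm A2 with $\sup_k\varepsilon_k\le\bar\varepsilon$, the sequence $\{x_k\}$ converges if and only if the machine halts.*

*Proof.* Take $p=3$. On the box of points $(t,\xi)\in[0,1]\times[0,1]^V$, consider the constraints $1/\tau+t$ and $1+\psi_v^\pm(\xi)$. Let $x_0=(0,\xi^1)$ and $\bar\varepsilon=\eta^{10}$. Let all the initial penalty parameters be $\eta^{10}\Lambda$, with $\Lambda\ge\eta^{-13}$.

For small $\eta$, the component of $G$ associated with $t$ is always at least $1$. So $t\le\varepsilon_k$ at $x_k$, and $\tau r_k=1+O(\eta^{10})$. Thus (iii) and (15) hold for all $k$. The induction that gave (iv), (16) and (17) now applies for all $k$, since (12) remains valid after halting. We obtain $\|x_k-(0,\xi^k)\|_\infty\le\varepsilon_k\to0$. By Lemma 6, $\{\xi^k\}$ converges if and only if the machine halts. □

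*Remark 2.* Theorems 2–4 do not depend on special initial penalty parameters. In each construction, these parameters are proportional to positive integers $K_1,\dots,K_m$, and $\Lambda$ may be arbitrarily large. Let $K=\max_iK_i$. Replace $h_i$ by $K_i$ copies of $(B^2/K)\,h_i(\tilde x/B)$, where $\tilde x\in B\Omega$, and give all copies the same initial parameter $\rho$.

If $\{\tilde x_k\}$ is a run for the new problem, then $\{\tilde x_k/B\}$ is a run for the original one. It has the same safeguards, tolerances $\varepsilon_k/B$, and initial parameters $\rho K_iB^2/K^2$. Taking $B$ large and scaling $\varepsilon$ by $B^2/K$, we may therefore prescribe any common initial parameter and any $\bar\varepsilon$. This includes the values $\gamma=10$, $\tau=0.5$, $[\rho_1]_i=10$ and $\bar\lambda_{\max}=-\bar\lambda_{\min}=10^{20}$ used in [2].

## 6. Conclusions

In [2], the advantage of separate penalty parameters is attributed to the conditioning of the subproblems. We have shown that they also change the measure of infeasibility that the method controls. For affine constraints, A1 finds the least-squares residual, whose maximum norm may exceed $\delta$ by a factor of order $\sqrt m$. Algorithm A2 has a limit point within the factor $\sqrt\gamma/\tau$, and within $1/\tau$ if its residuals converge. In this sense A2 has the stronger guarantee on large, slightly inconsistent problems.

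The factor $\sqrt\gamma/\tau$ is exact. For tolerances at or above this multiple of $\delta$, termination is certain. For rational parameters, admitting any smaller multiple makes termination undecidable.

The negative results are worst-case statements about the model algorithm, in exact arithmetic and with no upper limit on the penalty parameters. Our examples use many constraints, and the best constant in (2) for a fixed $m$ remains to be determined. It would also be useful to know whether a local version of Theorem 1 holds for nonconvex constraints.
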